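# Classification with Label Distribution Learning: A Short Proof of the Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Label Distribution Learning (LDL) model is fitted to distributions over labels, but is often used only to choose one label. For the maximum entropy model, Wang and Geng bounded the excess error probability of this choice by the empirical absolute loss, and its 0/1 error by the empirical margin loss. We derive both bounds from one short argument. Both losses lie above a ramp loss that contains no softmax and is a difference of two maxima of affine functions. The complexity of such a maximum is bounded directly, by exchanging the maximum with a supremum. The proof invokes no Lipschitz estimate, contraction theorem or Khintchine inequality. It also reduces the dependence on the number of labels from quadratic to linear, and removes an exponential factor from the second bound.

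## 1 Introduction

In LDL [Geng, 2016], each training instance comes with a probability distribution over the labels. When a learned model serves as a classifier, one needs to know what its training loss says about its mistakes. [Wang and Geng, 2019b] answers this for the algorithm LDL4C with two theorems. The *generalization* theorem (their Theorem 3) compares the error probability of the classifier with the Bayes error. The *discrimination* theorem (their Theorem 5) bounds the probability that it disagrees with the Bayes classifier.

The two original proofs are separate, and most of the work in each goes into carrying a Rademacher average through the softmax function. This work can be avoided. Softmax does not change which label has the highest score, so it affects only the right-hand sides of the theorems. We therefore prove uniform convergence for a loss defined on the linear scores, and bring softmax in afterwards through the inequality $1-e^{-t}\le t$.

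Our contributions are the following.

1) We prove both theorems from two elementary lemmas. The only quoted result is the textbook Rademacher bound for an arbitrary bounded class, which the original proofs also use.
2) Under the same assumptions, the complexity terms shrink by factors of $\sqrt2\,m$ and $2(m-1)e^{2R}$. Here $m$ is the number of labels and $R$ is the largest norm in the sample.

Section 2 reviews earlier work. Section 3 proves the lemmas and Section 4 deduces the theorems. Section 5 compares the proofs, and Section 6 concludes.

## 2 Related Work

The closest work is [Wang and Geng, 2019b], which builds on the plug-in theorem and the softmax Lipschitz estimate of [Wang and Geng, 2019a]. Other LDL objectives for classification are analyzed in [Wang and Geng, 2021a; 2021b]. The main tool behind the generalization theorem is the vector contraction inequality of [Maurer, 2016]. A similar inequality was found independently by [Cortes *et al.*, 2016], who use it to prove margin bounds for general costs. Through covering numbers and chaining, [Foster and Rakhlin, 2019] obtains a contraction inequality with square-root dependence on $m$, at the price of logarithmic factors and a worst-case complexity. We do not claim the optimal dependence on $m$.

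Several of our ingredients are known. The ramp loss comes from structured prediction [Chapelle *et al.*, 2008]. We use the form in [McAllester and Keshet, 2011], where it is shown to dominate the cost of the prediction; see also [Goh and Jaillet, 2016]. Lemma 2 is a case of the known bound for maxima of function classes [Koltchinskii and Panchenko, 2002; Mohri *et al.*, 2012, Lemma 8.1], which is usually deduced from Talagrand's contraction lemma. Our proof of it borrows the scheme of replacing one summand at a time from [Meir and Zhang, 2003; Maurer, 2016], and ends with the usual computation for linear classes [Bartlett and Mendelson, 2002].

What we add is the observation that the ramp loss on the scores lies below both LDL losses on the softmax outputs, together with a shorter replacement step for maxima. That step is elementary and may be folklore.

## 3 The Proposed Method

### 3.1 Preliminary

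Instances $\mathbf x$ lie in a Euclidean space, and the labels are $1,\dots,m$ with $m\ge2$. As in [Wang and Geng, 2019b], the label distribution is the conditional law $d_{\mathbf x}^j=\mathbb P(y=j\mid\mathbf x)$, and the instances $\mathbf x_1,\dots,\mathbf x_n$ are i.i.d. The class $\mathcal H$ consists of the models

$$
h_{\mathbf x}^j=\frac{\exp(\mathbf w_j\cdot\mathbf x)}{\sum_{l}\exp(\mathbf w_l\cdot\mathbf x)},\qquad \|\mathbf w_1\|_2,\dots,\|\mathbf w_m\|_2\le1 .
$$

An unmarked supremum ranges over these parameters $\mathbf W=[\mathbf w_1,\dots,\mathbf w_m]$. The prediction is $\hat h(\mathbf x)=\arg\max_j h_{\mathbf x}^j$ and the Bayes label is $y^*=h^*(\mathbf x)=\arg\max_j d_{\mathbf x}^j$, with ties broken by any fixed rule. For $\rho>0$, the margin and the margin loss are

$$
\alpha_{\mathbf x}=h_{\mathbf x}^{y^*}-\max_{j\ne y^*}h_{\mathbf x}^j,\qquad \ell^\rho(\alpha)=\max\{0,\,1-\alpha/\rho\}.
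$$

Fix $\delta\in(0,1)$ and put

$$
R=\max_{i}\|\mathbf x_i\|_2,\qquad \eta=\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

The two theorems of Wang and Geng state that each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$:

$$
\mathbb P(\hat h(\mathbf x)\ne y)-\mathbb P(h^*(\mathbf x)\ne y)\le\frac1n\sum_{i=1}^n\|h_{\mathbf x_i}-d_{\mathbf x_i}\|_1+\frac{4\sqrt2\,m^2R}{\sqrt n}+6\eta, \tag{1}
$$

$$
\mathbb P(\hat h(\mathbf x)\ne y^*)\le\frac1n\sum_{i=1}^n\ell^\rho(\alpha_{\mathbf x_i})+\frac{8m(m-1)Re^{2R}}{\rho\sqrt n}+3\eta. \tag{2}
$$

Their printed statements omit the factor $1/n$. The summands are nonnegative, so the averaged forms above are stronger, and we prove these.

Throughout, $\sigma$ and $\varepsilon$, with or without indices, denote independent uniform signs. For a function class $\mathcal G$, let $\hat{\mathcal R}_n(\mathcal G)=\frac1n\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig(\mathbf x_i)$.

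**Theorem 1.** [Bartlett and Mendelson, 2002; Mohri *et al.*, 2012, Theorem 3.1] *Let $\mathcal G$ be a class of functions with values in $[0,1]$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$
\mathbb E\,g(\mathbf x)\le\frac1n\sum_{i=1}^n g(\mathbf x_i)+2\hat{\mathcal R}_n(\mathcal G)+3\eta .
$$

Our classes depend continuously on $\mathbf W$, so all the suprema involved are measurable.

### 3.2 Removing the Softmax

Let $c_{\mathbf x}^j\in[0,1]$ be a cost for predicting $j$ at $\mathbf x$, measurable in $\mathbf x$ and not depending on $\mathbf W$ or the sample. The ramp loss is

$$
r_{\mathbf W}(\mathbf x)=\frac1\rho\Big[\max_j\big(\rho\,c_{\mathbf x}^j+\mathbf w_j\cdot\mathbf x\big)-\max_j\,\mathbf w_j\cdot\mathbf x\Big]. \tag{3}
$$

**Lemma 1.** *The ramp loss takes values in $[0,1]$, and*

$$
c_{\mathbf x}^{\hat h(\mathbf x)}\ \le\ r_{\mathbf W}(\mathbf x)\ \le\ \max_j\Big\{c_{\mathbf x}^j-\frac{h_{\mathbf x}^{y^*}-h_{\mathbf x}^j}{\rho}\Big\}. \tag{4}
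$$

*Proof.* Let $k=\hat h(\mathbf x)$ and $t_j=(\mathbf w_k-\mathbf w_j)\cdot\mathbf x$. Then $t_j\ge0$, $t_k=0$ and $r_{\mathbf W}(\mathbf x)=\max_j\{c_{\mathbf x}^j-t_j/\rho\}$. Hence $c_{\mathbf x}^k\le r_{\mathbf W}(\mathbf x)\le1$. The upper bound in (4) follows from

$$
h_{\mathbf x}^{y^*}-h_{\mathbf x}^j\le h_{\mathbf x}^k-h_{\mathbf x}^j=h_{\mathbf x}^k\,(1-e^{-t_j})\le t_j. \qquad\square
$$

### 3.3 Removing the Maximum

**Lemma 2.** *Fix the sample and real numbers $b_{ij}$, and let $a_{ij}(\mathbf W)=b_{ij}+\mathbf w_j\cdot\mathbf x_i$. Then*

$$
\mathbb E\sup\sum_{i=1}^n\sigma_i\max_j a_{ij}\le mR\sqrt n .
$$

*Proof.* Let $A,a_1,\dots,a_m$ be any bounded functions of $\mathbf W$. A finite maximum commutes with a supremum, so some index $k$ satisfies

$$
\sup\big(A+\max_ja_j\big)=\sup(A+a_k).
$$

Since $\max_ja_j\ge a_k$, we also have $\sup(A-\max_ja_j)\le\sup(A-a_k)$. Averaging the two relations gives the first inequality in

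$$
\mathbb E\sup\big(A+\sigma\max_ja_j\big)\le\mathbb E\sup(A+\varepsilon_ka_k)\le\mathbb E\sup\Big(A+\sum_j\varepsilon_ja_j\Big). \tag{5}
$$

The second is Jensen's inequality: $k$ does not depend on the signs, and the added terms have mean zero given $\varepsilon_k$.

For $i=1,\dots,n$ in turn, condition on the signs in all summands other than the $i$-th, and let $A$ be the sum of those summands. By (5), replacing $\sigma_i\max_ja_{ij}$ with $\sum_j\varepsilon_{ij}a_{ij}$ does not decrease the expected supremum. After $n$ replacements,

$$
\mathbb E\sup\sum_i\sigma_i\max_ja_{ij}\le\mathbb E\sup\sum_{i,j}\varepsilon_{ij}a_{ij}=\sum_{j}\mathbb E\Big\|\sum_i\varepsilon_{ij}\mathbf x_i\Big\|_2\le mR\sqrt n .
$$

The equality holds because $\sum_{i,j}\varepsilon_{ij}b_{ij}$ has mean zero and each $\mathbf w_j$ ranges over its own unit ball. The last step is Cauchy–Schwarz with $\mathbb E\|\sum_i\varepsilon_{ij}\mathbf x_i\|_2^2=\sum_i\|\mathbf x_i\|_2^2\le nR^2$. $\square$

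## 4 Theoretical Results

Apply Lemma 2 to each of the two maxima in (3). Suprema are subadditive and $-\sigma_i$ has the same law as $\sigma_i$, so $\hat{\mathcal R}_n(\{r_{\mathbf W}\})\le2mR/(\rho\sqrt n)$. By Theorem 1 and Lemma 1, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$
\mathbb E\,c_{\mathbf x}^{\hat h(\mathbf x)}\le\frac1n\sum_{i=1}^nr_{\mathbf W}(\mathbf x_i)+\frac{4mR}{\rho\sqrt n}+3\eta. \tag{6}
$$

It remains to choose the costs.

### 4.1 Generalization

**Theorem 2.** *With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathbb P(\hat h(\mathbf x)\ne y)-\mathbb P(h^*(\mathbf x)\ne y)\le\frac1n\sum_{i=1}^n\|h_{\mathbf x_i}-d_{\mathbf x_i}\|_1+\frac{4mR}{\sqrt n}+3\eta .
$$

*In particular, (1) holds.*

*Proof.* Take $\rho=1$ and $c_{\mathbf x}^j=d_{\mathbf x}^{y^*}-d_{\mathbf x}^j\in[0,1]$. Given $\mathbf x$, the prediction $j$ is wrong with probability $1-d_{\mathbf x}^j$, so the left side of (6) is the excess error probability. The $j$-th term of the maximum in (4) is

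$$
(d_{\mathbf x}^{y^*}-h_{\mathbf x}^{y^*})+(h_{\mathbf x}^j-d_{\mathbf x}^j).
$$

This is zero for $j=y^*$, and otherwise involves two distinct coordinates of $h_{\mathbf x}-d_{\mathbf x}$. Thus $r_{\mathbf W}(\mathbf x)\le\|h_{\mathbf x}-d_{\mathbf x}\|_1$. $\square$

The two-coordinate estimate is the one behind the classical plug-in theorem [Devroye *et al.*, 1996]. Here it is applied to the training points, after uniform convergence.

### 4.2 Discrimination

**Theorem 3.** *Let $\rho>0$ be given. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
\mathbb P(\hat h(\mathbf x)\ne y^*)\le\frac1n\sum_{i=1}^n\min\{1,\ell^\rho(\alpha_{\mathbf x_i})\}+\frac{4mR}{\rho\sqrt n}+3\eta .
$$

*In particular, (2) holds.*

*Proof.* Take $c_{\mathbf x}^j=\mathbf 1_{\{j\ne y^*\}}$, so that the left side of (6) is $\mathbb P(\hat h(\mathbf x)\ne y^*)$. In the maximum in (4), the term $j=y^*$ is zero and the largest other term is $1-\alpha_{\mathbf x}/\rho$. Thus $r_{\mathbf W}(\mathbf x)\le\ell^\rho(\alpha_{\mathbf x})$. Lemma 1 also gives $r_{\mathbf W}(\mathbf x)\le1$. $\square$

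## 5 Comparison

Table 1 lists what each proof uses beyond Theorem 1.

| Proof | Ingredients | Complexity term |
|---|---|---|
| Original proof of (1) | Plug-in theorem; Lipschitz estimate for absolute loss composed with softmax; vector contraction, which rests on Khintchine's inequality; linear class bound | $4\sqrt2\,m^2R/\sqrt n$ |
| Original proof of (2) | Scalar contraction for $\ell^\rho$, $1/t$ and $e^t$; multiclass margin complexity bound; linear class bound | $8m(m-1)Re^{2R}/(\rho\sqrt n)$ |
| This paper, both bounds | Lemmas 1 and 2, proved above (Lemma 2 includes the linear class bound) | $4mR/(\rho\sqrt n)$, with $\rho=1$ for (1) |

Table 1: Ingredients of the proofs and the resulting bounds.

The original constants could also be improved by combining a sharper Lipschitz estimate for softmax with vector contraction. That route still compares the model outputs at two parameter values, and still needs a contraction theorem for general Lipschitz functions. Lemma 1 compares only two coordinates of a single output, and the only nonlinearity in Lemma 2 is a maximum.

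## 6 Conclusions

The generalization and discrimination theorems for LDL4C are the same inequality, Eq. (6), with two choices of cost. Neither requires the complexity of the softmax class, and avoiding that class makes the proofs shorter and the bounds smaller.

## A Complexity of the Absolute Loss

On the way to (1), [Wang and Geng, 2019b, Theorem 2] shows that the class $\ell_1\circ\mathcal H=\{\mathbf x\mapsto\|h_{\mathbf x}-d_{\mathbf x}\|_1\}$ has complexity at most $2\sqrt2\,m^2R/\sqrt n$. Nothing above uses this. For completeness, the two-point argument of [Meir and Zhang, 2003] recovers it in the form

$$
\hat{\mathcal R}_n(\ell_1\circ\mathcal H)\le\frac{4mR}{\sqrt n},
$$

which is stronger because $m\ge2$.

*Proof.* Fix $\mathbf x$, and put $f(\mathbf W)=\|h_{\mathbf x}-d_{\mathbf x}\|_1$ and $a_j(\mathbf W)=4\,\mathbf w_j\cdot\mathbf x$. Let $\mathbf W,\mathbf W'$ have outputs $p,q$ at $\mathbf x$, and let $t=\max_j|(\mathbf w_j-\mathbf w_j')\cdot\mathbf x|$ be attained at $k$. Then $q_j\ge e^{-2t}p_j\ge(1-2t)p_j$, so

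$$
f(\mathbf W)-f(\mathbf W')\le\|p-q\|_1=2\sum_j(p_j-q_j)_+\le4t=|a_k(\mathbf W)-a_k(\mathbf W')| .
$$

For any bounded $A$, and either sign of the last difference, it follows that

$$
(A+f)(\mathbf W)+(A-f)(\mathbf W')\le\sup(A+a_k)+\sup(A-a_k)\le2\,\mathbb E\sup\Big(A+\sum_j\varepsilon_ja_j\Big).
$$

The last step is the second inequality of (5), which holds for every $k$. Taking suprema over $\mathbf W$ and $\mathbf W'$ gives $\mathbb E\sup(A+\sigma f)\le\mathbb E\sup(A+\sum_j\varepsilon_ja_j)$. Replacing the $n$ summands one at a time, as in Lemma 2, yields $n\hat{\mathcal R}_n(\ell_1\circ\mathcal H)\le4mR\sqrt n$. $\square$

## References

[Bartlett and Mendelson, 2002] Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[Chapelle *et al.*, 2008] Olivier Chapelle, Chuong B. Do, Quoc V. Le, Alexander J. Smola, and Choon Hui Teo. Tighter bounds for structured estimation. In *NIPS*, 2008.

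[Cortes *et al.*, 2016] Corinna Cortes, Vitaly Kuznetsov, Mehryar Mohri, and Scott Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016.

[Devroye *et al.*, 1996] Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[Foster and Rakhlin, 2019] Dylan J. Foster and Alexander Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[Geng, 2016] Xin Geng. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7):1734–1748, 2016.

[Goh and Jaillet, 2016] Chong Yang Goh and Patrick Jaillet. Structured prediction by conditional risk minimization. arXiv:1611.07096, 2016.

[Koltchinskii and Panchenko, 2002] Vladimir Koltchinskii and Dmitry Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50, 2002.

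[Maurer, 2016] Andreas Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pages 3–17, 2016.

[McAllester and Keshet, 2011] David McAllester and Joseph Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. In *NIPS*, pages 2205–2212, 2011.

[Meir and Zhang, 2003] Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[Mohri *et al.*, 2012] Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, 2012.

[Wang and Geng, 2019a] Jing Wang and Xin Geng. Theoretical analysis of label distribution learning. In *AAAI*, 2019.

[Wang and Geng, 2019b] Jing Wang and Xin Geng. Classification with label distribution learning. In *IJCAI*, 2019.

[Wang and Geng, 2021a] Jing Wang and Xin Geng. Label distribution learning machine. In *ICML*, 2021.

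[Wang and Geng, 2021b] Jing Wang and Xin Geng. Learn the highest label and rest label description degrees. In *IJCAI*, 2021.
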